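\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{formaltheorem}{Theorem}
\newtheorem*{fact}{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mup}{\mu\mathrm{P}}
\newcommand{\sigmat}{\sigma\mathrm{Transfer}}
\newcommand{\hK}{\widehat K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact $\sigma$Transfer: Generic Transfer of Posterior Variance\\
from Small to Large Smooth Bayesian Networks}
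\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\sigmat$ makes the linearized Laplace approximation stable across network
width. We ask whether the error bars of the exact posterior are stable too.
We study scalar-output MLPs of any fixed depth, with a bounded smooth
activation such as $\tanh$ and a Gaussian $\mup$ prior. The likelihood is
Gaussian or logistic, with bounded labels and total weight proportional to the
width $n$; ordinary Bayesian inference with sample size proportional to $n$ is
a special case. Fix a boundedly weighted average $F$ of the predictions and
tilt the posterior by $e^{nsF}$. On the training inputs of a regression problem,
this is a shift of the labels. For all $s\in[-1,1]$ outside a set of arbitrarily
small measure, we prove that $\sqrt n(F-\E F)$ is asymptotically Gaussian, and
that its variances at width $m$ and at any larger width differ by
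$O(m^{-1/2+\varepsilon})$. At a given likelihood weight per neuron, the
constants do not depend on the number, dimension or position of the inputs. We
do not assume that the infinite-width solution is unique or nondegenerate. The
exceptional set cannot be removed, but a concentration condition on the small
network alone guarantees transfer at $s=0$. The exact log-evidence per neuron
transfers at rate $O(\log m/m)$ with no exceptional set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Posterior uncertainty is expensive to compute for a large network and cheap for
a small one. \citet{bergna2026} showed how to exploit this under the Maximal
Update Parametrization ($\mup$; \citealp{yang2021}). Their method, $\sigmat$,
rescales the prior so that the linearized Laplace covariance converges as width
grows. A narrow proxy can then choose the prior precision, or supply error
bars, for a wide target. Their guarantees concern a fixed dataset and a network
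linearized after finitely many training steps. They leave open how wide the
proxy must be.

Does the exact posterior transfer as well, or is transfer a product of
linearization? A linearized model has a Gaussian posterior determined by one
kernel. In a deep Bayesian network that learns features, the hidden kernels are
random, and their fluctuations contribute to the predictive variance at leading
order. These kernels concentrate on the solutions of a nonconvex variational
problem. There may be several solutions, or a degenerate set of them, and the
dimension of the problem grows with the dataset.

We prove that the exact posterior variance nevertheless transfers, apart from a
small exceptional set of tilts. The setting is that of
Assumption~\ref{ass:main}: fixed depth, bounded smooth activation, bounded
labels, and likelihood weight proportional to width. With $Z_n(s)$ the evidence
at width $n$ and tilt $s$, the argument runs as follows:
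\[
\underbrace{Z_n(s)\approx n^{k/2}\!\int_{[0,1]^k}\! a\,e^{n\Phi}\,d\xi}
_{\text{dimension $k$ bounded uniformly in the data}}
\;\Longrightarrow\;
\underbrace{\tfrac1n\log Z_n\to\psi}_{\text{evidence transfer}},
\qquad
\underbrace{n\Var F\to\psi''(s)\ \text{for a.e. }s}_{\text{variance transfer}} .
\]
In this setting, our contributions are:
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt]
\item \emph{Reduction}: up to a factor $1+O(n^{-1/2+\varepsilon})$, the evidence
is a Laplace integral whose dimension and smoothness do not depend on the
number or dimension of the inputs.
\item \emph{Prior-precision transfer}: the precision maximizing the exact
evidence at width $m$ loses $O(\log m/m)$ log-evidence per neuron at any larger
width.
\item \emph{Variance transfer}: outside a set of tilts of arbitrarily small
measure, the posterior of $F$ is asymptotically Gaussian, and a proxy of width
$O(\eta^{-2-\varepsilon})$ gives the rescaled variance of every wider network
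to accuracy $\eta$. The proxy may also use a subsample of the data, at a slower
rate. We show that exceptions occur, and give a condition on the proxy that
excludes them.
\end{enumerate}

\section{Related work}
\label{sec:related}

With the standard readout scaling and a fixed dataset, wide Bayesian networks
converge to Gaussian processes \citep{neal1996}, and so do their posteriors
\citep{hron2020}. Features are not learned in that limit. Feature-learning
posteriors have been described by saddle-point equations for adaptive kernels
\citep{seroussi2023,lauditi2025}, and can undergo first-order transitions
\citep{rubin2024}. Equations~\eqref{eq:saddle} below are equations of this kind
with one added term. \citet{bordelon2023} compute Gaussian corrections around
the analogous saddle point for gradient descent, by field-theoretic methods.

Rigorous work on this regime includes large deviation principles on a fixed
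input set, for the hidden kernels \citep{andreis2025} and for the
width-tempered posterior \citep{papagiannouli2026}. \citet{vaintrob2026} show
that polynomial and infinite width learn the same Boolean targets from
polynomially many samples. They split each kernel into a few active directions
and a lazy remainder, an idea related to our reduction. These results concern
the posterior on the exponential scale, which does not determine a variance of
order $1/n$. We know of no earlier limit theorem for that variance in deep
nonlinear feature-learning networks that is uniform in the data or that
dispenses with nondegeneracy.

Several of our tools are classical. Sharp Laplace asymptotics for sums of
independent vectors, including reductions to finitely many degenerate
directions, are due to \citet{bolthausen1986} and \citet{benarous1990}. We
isolate low-rank structure by Gaussian smoothing, as \citet{koehler2022} do for
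Ising models, and by partitions in the spirit of \citet{frieze1999}. Degenerate
Laplace integrals are central to singular learning theory
\citep{watanabe2009}, where the model is fixed as the sample grows. We treat
them by local polynomial approximation, following \citet{yomdin1983}, together
with the volume theorem of \citet{comte2000}.

\section{Preliminaries}
\label{sec:background}

\paragraph{Network and prior.}
The network has $L$ hidden layers of width $n$:
\[
z^1(x)=W^1x+b^1,\qquad
z^{\ell+1}(x)=\frac{W^{\ell+1}\varphi(z^\ell(x))}{\sqrt n}+b^{\ell+1},\qquad
f(x)=\frac{w^\top\varphi(z^L(x))}{n}+\frac{b^{L+1}}{\sqrt n}.
\]
Under the prior $\mathbb P_n$, all parameters are independent
$\mathcal N(0,\lambda^{-1})$. In the coordinates of \citet{bergna2026}, this is
the $\sigmat$ prior with its covariance divided by $n$.

\paragraph{Exact posterior.}
Fix inputs $x_1,\ldots,x_N\in\R^d$ with positive weights $\mu_i$ summing to
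one, and write $f_i=f(x_i)$. Given likelihood weights $\alpha_i$, labels $y_i$
and coefficients $g_i$, set
\[
F=\sum_i\mu_ig_if_i,\qquad
R_s(f)=\sum_i\mu_i\alpha_i\bigl(\Gamma(f_i)-y_if_i\bigr)-sF .
\]
The choices $\Gamma(z)=z^2/2$ and $\Gamma(z)=\log(1+e^z)$ give Gaussian
regression and logistic classification. The evidence and the posterior are
\[
Z_n(s)=\int e^{-nR_s(f)}\,d\mathbb P_n,\qquad
d\Pi_{n,s}=Z_n(s)^{-1}e^{-nR_s(f)}\,d\mathbb P_n .
\]
We write $\E_{n,s}$, $\Var_{n,s}$ and $\Cov_{n,s}$ for moments under
$\Pi_{n,s}$.

\begin{assumption}
\label{ass:main}
The activation $\varphi$ is smooth, and $\varphi$ and each of its derivatives
are bounded. The function $\Gamma$ is smooth and convex, and each of its
derivatives of order at least two is bounded. For some $B\ge1$ we have
$\lambda\ge1/B$, $0\le\alpha_i\le B$ and $|y_i|,|g_i|\le B$.
\end{assumption}

A \emph{constant}, written $c$, $C$ or implicit in $O(\cdot)$, may depend on
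$L,\varphi,\Gamma,B$ and on the tolerances $\varepsilon,\delta,v$ in the
statement at hand. It depends on nothing else. In particular, it is independent
of $n$, $N$, $d$ and the inputs.

\paragraph{Two readings of the model.}
Consider regression with noise variance $\sigma^2$, and take $\mu_i=1/N$ and
$s=0$. If $\alpha_i=N/(n\sigma^2)$, then $\Pi_{n,0}$ is the ordinary,
untempered posterior, and $B$ bounds the sample size per neuron. If
$\alpha_i=N/\sigma^2$, the density of $\Pi_{n,0}$ is proportional to the $n$th
power of the posterior density under the $\sigmat$ prior. Its linearized Laplace
covariance at any checkpoint is then $C_n^\lambda/n$, where $C_n^\lambda$ is the
covariance of \citet{bergna2026}. Thus $n\Cov_{n,0}(f)$ is the exact counterpart
of the quantity they transfer. In this second reading $B$ grows with $N$.

\paragraph{The tilt.}
At an input with $\alpha_i>0$, the tilt replaces $y_i$ by
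$y_i+sg_i/\alpha_i$. A test input is represented by $\alpha_i=0$. Giving it
$\mu_i=1/2$ and $g_i=2$, with $g=0$ elsewhere, makes $F$ the prediction at that
input; the tilt is then a perturbation of the posterior. If the posterior of $f$
were Gaussian, its covariance would not depend on $s$.

\section{Method: pinning the hidden kernels}
\label{sec:method}

\paragraph{The transfer problem.}
Differentiating the evidence gives
$n\Var_{n,s}F=\partial_s^2\,n^{-1}\log Z_n(s)$. Uniform convergence of
$n^{-1}\log Z_n$ does not imply convergence of this second derivative. The
fluctuations of $F$ are encoded in
\begin{equation}
\E_{n,s}\,e^{h\sqrt nF}=Z_n(s+h/\sqrt n)/Z_n(s),
\label{eq:mgf}
\end{equation}
so we must control increments of $\log Z_n$, a quantity of order $n$, to within
$o(1)$.

\paragraph{The kernel chain.}
For $z\in\R^N$ put $X(z)_{ij}=(1+\varphi(z_i)\varphi(z_j))/\lambda$, and let
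$\hK^0_{ij}=(1+x_i^\top x_j)/\lambda$. Let $\hK^\ell$ be the average of $X(z)$
over the preactivation vectors of the $n$ neurons in layer $\ell$. Under the
prior, given the earlier layers, these vectors are independent
$\mathcal N(0,\hK^{\ell-1})$, and $f\sim\mathcal N(0,\hK^L/n)$. We measure
kernels in the norm
\[
\|K\|^2=\sum_{i,j}\omega_{ij}K_{ij}^2,\qquad
\omega_{ij}=\tfrac12\bigl(\mu_i\mu_j+\mu_i\mathbf 1\{i=j\}\bigr).
\]

\paragraph{Pinning.}
In this norm the covariance operator of $X(z)$ has bounded trace, so only
boundedly many directions fluctuate strongly. We capture those directions by a
vector $\xi$ of noisy block averages of the hidden kernels. Conditional on
$\xi$, the posterior has a unique saddle point with Gaussian fluctuations
around it. All the nonconvexity is left in a smooth integral over $\xi$.

That integral may be degenerate, and we do not compute its asymptotics. We show
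instead that the logarithm of its prefactor is close to a function whose total
variation in $s$ is $O(n^\varepsilon)$. It is therefore almost constant on most
windows of length $n^{-1/2}$, and cancels from~\eqref{eq:mgf}.

\section{Theoretical guarantees}
\label{sec:guarantees}

All four results hold under Assumption~\ref{ass:main}.
Appendix~\ref{app:proofs} contains their formal statements and proofs.

\begin{theorem}[Finite-dimensional reduction; informal]
\label{thm:reduction}
Up to a factor $1+O(n^{-1/2+\varepsilon})$, the evidence $Z_n(s)$ equals
$n^{k/2}\int_{[0,1]^k}a(\xi,s)e^{n\Phi(\xi,s)}d\xi$ for $|s|\le2$. The functions
$\Phi$ and $a$ do not depend on $n$. The dimension $k$, and each derivative of
$\Phi$ and $\log a$, are bounded by constants.
\end{theorem}

\begin{theorem}[Prior-precision transfer; informal]
\label{thm:evidence}
The log-evidence per neuron converges to a limit $\psi$ at rate
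$O(\log n/n)$. The precision selected by exact evidence at width $m$ is
optimal to within $O(\log m/m)$ per neuron at every larger width.
\end{theorem}

The next theorem is the main result.

\begin{theorem}[Gaussian fluctuations and variance transfer; informal]
\label{thm:main}
For each $\delta,\varepsilon>0$, the following holds for all $s\in[-1,1]$
outside a set of measure at most $\delta$. Under $\Pi_{n,s}$, the variable
$\sqrt n(F-\psi'(s))$ converges in distribution to $\mathcal N(0,\psi''(s))$,
and
\[
\bigl|\,n\Var_{n,s}F-m\Var_{m,s}F\,\bigr|\le C\,m^{-1/2+\varepsilon}
\qquad\text{for all }n\ge m .
\]
\end{theorem}

The target's error bar is thus the proxy's multiplied by $\sqrt{m/n}$, up to the
stated error. For a fixed regression dataset and almost every label vector, the
whole vector of fitted values is asymptotically Gaussian
(Corollary~\ref{cor:labels}). The proxy may also be fitted to a random subsample
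(Corollary~\ref{cor:subsample}). With subsample size $Nm/n$, this compares two
ordinary posteriors: a small network on little data and a large network on much
data.

Some exceptional set is necessary. With two hidden layers and one training
point, there are bounded labels $y_n$ at which $n\Var f$ grows linearly in $n$
(Proposition~\ref{prop:exception}). The proxy's posterior can, however, rule out
such behaviour.

\begin{theorem}[Transfer without a tilt; informal]
\label{thm:certificate}
Suppose the hidden kernels of one sufficiently wide proxy, of width $m$, have
sub-Gaussian posterior fluctuations of order $m^{-1/2}$ at $s=0$. Then the
conclusions of Theorem~\ref{thm:main} hold at $s=0$.
\end{theorem}

\paragraph{Scope.}
Theorems~\ref{thm:reduction} and~\ref{thm:evidence} have no exceptional set.
Theorem~\ref{thm:main} says nothing about any single prescribed tilt. In
particular, the untilted variance at a test input is covered only under the
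hypothesis of Theorem~\ref{thm:certificate}. The exceptional set depends on the
data, on $F$ and on $\lambda$. A union bound handles finitely many statistics
and a finite grid of precisions.

\section{Conclusion}

For smooth deep networks with likelihood weight proportional to width,
uncertainty transfer does not depend on linearization. The exact evidence
transfers for all bounded labels, and the exact posterior variance transfers for
most tilts. The proxy width required is set by the accuracy, the architecture
and the bound $B$, and does not otherwise depend on the size or dimension of the
dataset. Appendix~\ref{app:limitations} lists what remains open.

\begin{thebibliography}{99}\small

\bibitem[Andreis et~al.(2025)]{andreis2025}
L.~Andreis, F.~Bassetti, and C.~Hirsch.
LDP for the covariance process in fully connected Gaussian neural networks.
arXiv preprint, 2025.

\bibitem[Ben~Arous and Brunaud(1990)]{benarous1990}
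G.~Ben~Arous and M.~Brunaud.
M\'ethode de Laplace: \'etude variationnelle des fluctuations de diffusions de
type ``champ moyen''. \emph{Stochastics and Stochastics Reports}, 31, 1990.

\bibitem[Bergna et~al.(2026)]{bergna2026}
R.~Bergna, F.~Ruiz~Mazo, N.~Felicioni, J.~M. Hern\'andez-Lobato, and K.~Ciosek.
$\sigma$Transfer: Uncertainty transfer from small to large networks under
$\mup$. arXiv:2610.11668, 2026.

\bibitem[Bolthausen(1986--87)]{bolthausen1986}
E.~Bolthausen.
Laplace approximations for sums of independent random vectors, Parts I and II.
\emph{Probability Theory and Related Fields}, 72 and 76, 1986--87.

\bibitem[Bordelon and Pehlevan(2023)]{bordelon2023}
B.~Bordelon and C.~Pehlevan.
Dynamics of finite width kernel and prediction fluctuations in mean field
neural networks. In \emph{NeurIPS}, 2023.

\bibitem[Comte et~al.(2000)]{comte2000}
G.~Comte, J.-M. Lion, and J.-P. Rolin.
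Nature log-analytique du volume des sous-analytiques.
\emph{Illinois Journal of Mathematics}, 44, 2000.

\bibitem[Frieze and Kannan(1999)]{frieze1999}
A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications.
\emph{Combinatorica}, 19, 1999.

\bibitem[Hron et~al.(2020)]{hron2020}
J.~Hron, Y.~Bahri, R.~Novak, J.~Pennington, and J.~Sohl-Dickstein.
Exact posterior distributions of wide Bayesian neural networks.
arXiv preprint, 2020.

\bibitem[Koehler et~al.(2022)]{koehler2022}
F.~Koehler, H.~Lee, and A.~Risteski.
Sampling approximately low-rank Ising models: MCMC meets variational methods.
In \emph{COLT}, 2022.

\bibitem[Lauditi et~al.(2025)]{lauditi2025}
C.~Lauditi, B.~Bordelon, and C.~Pehlevan.
Adaptive kernel predictors from feature-learning infinite limits of neural
networks. In \emph{ICML}, 2025.

\bibitem[Neal(1996)]{neal1996}
R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

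\bibitem[Papagiannouli et~al.(2026)]{papagiannouli2026}
K.~Papagiannouli, D.~Trevisan, and G.~P. Zitto.
Beyond NNGP: Large deviations and feature learning in Bayesian neural networks.
arXiv:2602.22925, 2026.

\bibitem[Rubin et~al.(2024)]{rubin2024}
N.~Rubin, I.~Seroussi, and Z.~Ringel.
Grokking as a first order phase transition in two layer networks.
In \emph{ICLR}, 2024.

\bibitem[Seroussi et~al.(2023)]{seroussi2023}
I.~Seroussi, G.~Naveh, and Z.~Ringel.
Separation of scales and a thermodynamic description of feature learning in
some CNNs. \emph{Nature Communications}, 14, 2023.

\bibitem[Vaintrob and H\"anni(2026)]{vaintrob2026}
D.~Vaintrob and K.~H\"anni.
Width-robust learnability in mean-field Bayesian neural networks.
arXiv:2607.05735, 2026.

\bibitem[van~den Dries(1998)]{dries1998}
L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem[van~den Dries and Miller(1994)]{dries1994}
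L.~van~den Dries and C.~Miller.
On the real exponential field with restricted analytic functions.
\emph{Israel Journal of Mathematics}, 85, 1994.

\bibitem[Watanabe(2009)]{watanabe2009}
S.~Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press, 2009.

\bibitem[Yang and Hu(2021)]{yang2021}
G.~Yang and E.~J. Hu.
Tensor Programs IV: Feature learning in infinite-width neural networks.
In \emph{ICML}, 2021.

\bibitem[Yomdin(1983)]{yomdin1983}
Y.~Yomdin.
The geometry of critical and near-critical values of differentiable mappings.
\emph{Mathematische Annalen}, 264, 1983.

\end{thebibliography}

\appendix

\section{Limitations and future work}
\label{app:limitations}

The proofs use both boundedness and smoothness of the activation, so ReLU is not
covered. Neither are Transformers or priors centred at a pretrained checkpoint.
The constants grow very quickly with $L$ and $B$, so the theorems give rates and
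no usable numerical width. We do not claim that the limiting variance equals the
Laplace variance, that credible intervals have frequentist coverage, or that the
proxy's posterior can be sampled efficiently. It remains open whether the
hypothesis of Theorem~\ref{thm:certificate} holds for almost every label vector.

\section{Proofs of the theoretical statements}
\label{app:proofs}

Assumption~\ref{ass:main} is in force throughout, and $0<\varepsilon<1/2$. Put
$\kappa=B(1+\|\varphi\|_\infty^2)$, so that $|X(z)_{ij}|\le\kappa$.

We treat the output as one more layer. Let $X^\ell=X$ for $\ell\le L$, and let
$X^{L+1}(z)=z$ and $\hK^{L+1}=f$. Then, for every $\ell\le L+1$, the conditional
prior law of $\hK^\ell$ is that of an average of $n$ independent copies of
$X^\ell(z)$ with $z\sim\mathcal N(0,\hK^{\ell-1})$.

Each $\hK^\ell$ is a function on a finite probability space. For $\ell\le L$
this is the set of unordered pairs, weighted by $\omega$. For $\ell=L+1$ it is
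the set of indices, weighted by $\mu$. We write $e$ for a point of this space,
and $\ip\cdot\cdot$, $\|\cdot\|$, $\|\cdot\|_\infty$ for its inner product and
norms. Gradients, adjoints and operator kernels are taken with respect to these
weights. For an operator $H$, put
\[
\|H\|_*=\max\bigl(\|H\|_{\infty\to\infty},\|H^*\|_{\infty\to\infty}\bigr).
\]
This norm is submultiplicative, and it dominates the $L^2$ operator norm
$\|H\|_\op$ by Schur's test. If $\Sigma$ has kernel $\Sigma(e,e')$, then
\begin{equation}
\|\Sigma\|_*\le\max|\Sigma(e,e')|,\qquad
|\tr(H\Sigma)|\le\|H\|_*\max|\Sigma(e,e')| .
\label{eq:trace}
\end{equation}
The second bound holds because $\tr(H\Sigma)$ is a linear combination of the
numbers $\Sigma(e,e')$ whose coefficients have absolute sum at most $\|H\|_*$.

\subsection{Formal statement and proof of Theorem~\ref{thm:reduction}:
finite-dimensional reduction}

Define
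\[
\Lambda_\ell(K,A)=\log\E_{z\sim\mathcal N(0,K)}e^{\ip A{X^\ell(z)}} .
\]
The \emph{$A$-tilted law} has density $e^{\ip A{X^\ell}-\Lambda_\ell}$ with
respect to $\mathcal N(0,K)$. Under it, $X^\ell$ has mean
$\cM_\ell=\nabla_A\Lambda_\ell$ and covariance operator
$\Sigma_\ell=\nabla_A^2\Lambda_\ell$. We also write $T_\ell=D_K\cM_\ell$ and
$\Theta_\ell=\nabla_K^2\Lambda_\ell$, so that
$T_\ell^*=D_A\nabla_K\Lambda_\ell$.

Call a real function $u$ of any number of variables \emph{$\ell^1$-smooth} if,
for each $r\ge0$, there is a constant $C_r$ with
\[
\sum_{i_1,\ldots,i_r}\sup\,|\partial_{i_1}\cdots\partial_{i_r}u|\le C_r .
\]

\begin{lemma}[Dimension-free smoothness]
\label{lem:smooth}
Fix $B'$. Restrict to $K\succeq0$ and $\|A\|_\infty\le B'$, and also to
$\|K\|_\infty\le\kappa$ if $\ell=L+1$. Then $\Lambda_\ell$, all entries of
$\cM_\ell$ and $\nabla_K\Lambda_\ell$, and all kernel entries of $\Sigma_\ell$
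are $\ell^1$-smooth in $(K,A)$, with constants that may depend on $B'$. In
particular, $\|\Sigma_\ell\|_*$, $\|T_\ell\|_*$ and $\|\Theta_\ell\|_*$ are
bounded.
\end{lemma}

\begin{proof}
The class of $\ell^1$-smooth functions is closed under products and convex
combinations. It is also closed under composition with a fixed function that is
smooth on a compact interval containing the range. Gaussian integration by parts
gives
\[
D_K\E u(z)[K']=\tfrac12\sum_{i,j}K'_{ij}\,\E\,\partial_i\partial_ju(z),
\]
so $\E u(z,A)$ is $\ell^1$-smooth in $(K,A)$ whenever $u$ is $\ell^1$-smooth in
$(z,A)$. The derivative formulas extend continuously to singular $K$.

Let $\ell\le L$ and $U=\ip A{X(z)}$. The entries of $X$, and hence $U$, are
$\ell^1$-smooth, and $\E e^U\ge e^{-\kappa B'}$. This proves the claims for
$\Lambda_\ell$, $\cM_\ell$ and $\Sigma_\ell$. The entry
$(\nabla_K\Lambda_\ell)_{ij}$ is the tilted mean of
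$(\partial_i\partial_jU+\partial_iU\,\partial_jU)/(2\omega_{ij})$. Since
$\sum_j\omega_{ij}=\mu_i$, the function
$u_i=\mu_i^{-1}\sum_j\omega_{ij}A_{ij}\varphi(z_j)$ is $\ell^1$-smooth, and
\[
\tfrac\lambda2\,\partial_iU=\mu_i\varphi'(z_i)u_i,\qquad
\tfrac\lambda2\,\partial_i\partial_jU
=\omega_{ij}A_{ij}\varphi'(z_i)\varphi'(z_j)
+\mathbf 1\{i=j\}\mu_i\varphi''(z_i)u_i .
\]
The claim follows from $\mu_i\mu_j\le2\omega_{ij}$ and $\mu_i\le2\omega_{ii}$.
For $\ell=L+1$, use
$\Lambda_{L+1}=\frac12\sum\mu_i\mu_jA_iA_jK_{ij}$. Finally, the row sums of
$\Sigma_\ell$, $T_\ell$, $T_\ell^*$ and $\Theta_\ell$ are sums of first
derivatives of entries of $\cM_\ell$ or $\nabla_K\Lambda_\ell$.
\end{proof}

\begin{lemma}[Quadratic exponential moment]
\label{lem:exp}
For every $D>0$ there are $\tau,C>0$, depending only on $D$ and $\kappa$, with
the following property. If $Y_1,\ldots,Y_n$ are i.i.d.\ centred vectors in a
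Euclidean space, with $\|Y_1\|\le2\kappa$ and $\|\Cov Y_1\|_\op\le\tau$, then
$\E\exp\bigl(D\|n^{-1/2}\sum_rY_r\|^2\bigr)\le C$.
\end{lemma}

\begin{proof}
Consider the seminorm
$\nu(u)=\inf\{t>0:\E e^{\ip u{Y_1}^2/t^2}\le2\}$. Since $Y_1$ is centred,
$\E e^{\ip u{Y_1}}\le e^{C_0\nu(u)^2}$ for an absolute constant $C_0$. With
$\gamma$ a standard Gaussian vector, the expectation in the lemma equals
\[
\E_\gamma\bigl(\E_Ye^{\sqrt{2D/n}\,\ip\gamma{Y_1}}\bigr)^n
\le\E_\gamma e^{2C_0D\,\nu(\gamma)^2}.
\]
For a unit vector $u$, convexity gives
$\E e^{\ip u{Y_1}^2/t^2}\le1+\frac{\tau}{4\kappa^2}(e^{4\kappa^2/t^2}-1)$. Hence
$\nu$ has Lipschitz constant at most $2\kappa/\sqrt{\log(1+4\kappa^2/\tau)}$,
which tends to zero with $\tau$. Also
$\E_\gamma\E_Ye^{\ip\gamma{Y_1}^2/(16\kappa^2)}\le\sqrt2$, so by the inequalities
of Markov and Jensen the median of $\nu(\gamma)$ is at most $6\kappa$. Gaussian
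concentration now bounds $\E e^{2C_0D\nu(\gamma)^2}$ for small $\tau$.
\end{proof}

Given disjoint sets of pairs, called cells, the corresponding \emph{block
average} $P$ averages a function over each cell and sets it to zero outside the
cells. It is an orthogonal projection with $\|P\|_*\le1$. Write $P^\perp=I-P$.

\begin{lemma}[Choice of blocks]
\label{lem:blocks}
Fix positive $B_\ell,\tau_\ell$ for $1\le\ell\le L$. Let $\cK_0=\{\hK^0\}$ and
$\cK_\ell=\{\cM_\ell(K,A):K\in\cK_{\ell-1},\ \|A\|_\infty\le B_\ell\}$. There are
$\delta_\ell>0$ and block averages $P_\ell$ such that
\[
\|P_\ell^\perp\Sigma_\ell(K,A)P_\ell^\perp\|_\op\le\tau_\ell
\]
whenever $\|A\|_\infty\le B_\ell$ and $K\succeq0$ is within distance
$\delta_\ell$ of $\cK_{\ell-1}$. The number $\delta_\ell$ depends only on
$B_\ell,\tau_\ell,\varphi,B$. All cells have weight at least a positive number
depending only on $(B_j,\tau_j)_{j\le L}$, $\varphi$ and $B$.
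\end{lemma}

\begin{proof}
Let $\Xi(K)=\E_{\mathcal N(0,K)}X\otimes X$. The tilted density is at most
$e^{2\kappa B_\ell}$, so
\begin{equation}
\Sigma_\ell+\cM_\ell\otimes\cM_\ell\preceq e^{2\kappa B_\ell}\,\Xi(K).
\label{eq:dominate}
\end{equation}
The kernel entry $\Xi(K)(e,e')$ is a Lipschitz function of the entries of $K$
among the four indices in $e,e'$. Under $\omega\otimes\omega$, each pair of
those indices has law at most $2\omega$. Bounding the operator norm by the
Hilbert--Schmidt norm gives $\|\Xi(K)-\Xi(K')\|_\op\le C_1\|K-K'\|$.

Fix $K$ and $\eta>0$. The kernel of $\Xi(K)$ is bounded by $\kappa^2$. So at
most $2\kappa^2/\eta$ eigenvalues exceed $\eta/2$, and their unit eigenfunctions
are bounded by $2\kappa^2/\eta$. Partition the pairs so that each of these
eigenfunctions varies by at most $\sqrt{\eta/2}/\kappa$ on each cell. The number
of cells is bounded in terms of $\eta$ and $\kappa$. The block average
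$\widetilde P$ of this partition, or of any finer one, satisfies
\begin{equation}
\|\widetilde P^\perp\Xi(K)\widetilde P^\perp\|_\op\le\eta .
\label{eq:partition}
\end{equation}

It follows by induction that, at each scale, the covering number of $\cK_\ell$
is bounded independently of the data. Indeed, $\cM_\ell$ is Lipschitz in $K$ by
Lemma~\ref{lem:smooth}, so it suffices to consider $K$ in a net of
$\cK_{\ell-1}$. For such $K$, \eqref{eq:dominate} and~\eqref{eq:partition} give
$\|\widetilde P^\perp\cM_\ell\|^2\le e^{2\kappa B_\ell}\eta$, while
$\widetilde P\cM_\ell$ lies in a bounded cube of bounded dimension.

Now put $t=\tau_\ell e^{-2\kappa B_\ell}$ and $\delta_\ell=t/(4C_1)$. Take a
$\delta_\ell$-net of $\cK_{\ell-1}$ and the common refinement of its partitions,
with $\eta=t/8$. If this has $k'$ cells, discard those of weight less than
$t/(8\kappa^2k')$, and let $P_\ell$ average over the rest. On the net,
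$\|\Xi(K)^{1/2}P_\ell^\perp\|_\op\le2\sqrt{t/8}$. Hence
$\|P_\ell^\perp\Xi(K)P_\ell^\perp\|_\op\le t$ within distance $2\delta_\ell$ of
the net, and~\eqref{eq:dominate} finishes the proof.
\end{proof}

\begin{formaltheorem}[Formal statement of Theorem~\ref{thm:reduction}]
For each $\varepsilon$ there are an integer $k\le C$ and smooth functions $\Phi$
and $a>0$ on $[0,1]^k\times[-2,2]$ with the following properties. The functions
$\Phi$ and $\log a$, and each of their derivatives, are bounded by constants.
For all $n\ge1$ and $|s|\le2$,
\begin{equation}
\log Z_n(s)=\frac k2\log n+\log\int_{[0,1]^k}a(\xi,s)\,e^{n\Phi(\xi,s)}\,d\xi
+O(n^{-1/2+\varepsilon}).
\label{eq:reduction}
\end{equation}
\end{formaltheorem}

\begin{proof}
Fix $p\ge2$ with $1/(2p)\le\varepsilon$. We will choose constants
$\beta_\ell\ge1$ and block averages $P_\ell$ in Step~3. For $\xi^\ell$ in the
range of $P_\ell$, define
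\[
J_\ell(K)=-\tfrac{\beta_\ell}2\|P_\ell K-\xi^\ell\|^2\quad(\ell\le L),\qquad
J_{L+1}=-R_s,\qquad
Z_n(\xi,s)=\E\exp\Bigl(n\sum_{\ell=1}^{L+1}J_\ell(\hK^\ell)\Bigr),
\]
where the expectation is under the prior. We consider $\|\xi\|_\infty<3\kappa$
and $|s|<3$.

\paragraph{Step 1: a saddle point exists.}
With $K^0=\hK^0$ and $\Lambda_{L+2}=0$, consider the equations
\begin{equation}
K^\ell=\cM_\ell(K^{\ell-1},A^\ell),\qquad
A^\ell=\nabla J_\ell(K^\ell)+\nabla_K\Lambda_{\ell+1}(K^\ell,A^{\ell+1}),
\qquad1\le\ell\le L+1.
\label{eq:saddle}
\end{equation}
Let $K^1,\ldots,K^L$ be positive semidefinite with entries bounded by $\kappa$,
and view $K^L$ as an operator on $L^2(\mu)$. The two equations at $\ell=L+1$ read
$f=K^LA$ and $A=-\nabla R_s(f)$. They have a unique solution, continuous in
$K^L$, obtained by minimizing the strongly convex function
$u\mapsto\frac12\|u\|^2+R_s((K^L)^{1/2}u)$. By Cauchy--Schwarz and convexity,
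\[
\|f\|_\infty^2\le\kappa\ip Af\le-\kappa\ip{\nabla R_s(0)}f\le C\|f\|_\infty .
\]
So $f$ is bounded and $\|A^{L+1}\|_\infty\le B_{L+1}$ for a constant $B_{L+1}$.
The second equation in~\eqref{eq:saddle} then defines $A^L,\ldots,A^1$, with
\[
\|A^\ell\|_\infty\le B_\ell:=4\kappa\beta_\ell+C(B_{\ell+1}),
\]
where $C(B_{\ell+1})$ is supplied by Lemma~\ref{lem:smooth}. The first equation
returns positive semidefinite kernels with entries bounded by $\kappa$.
Brouwer's theorem therefore gives a solution of~\eqref{eq:saddle}. Every
solution obeys these bounds, so $K^\ell\in\cK_\ell$ for $\ell\le L$. Fix one. From now on, $\Sigma_\ell$, $T_\ell$ and $\Theta_\ell$ are evaluated at
$(K^{\ell-1},A^\ell)$ unless stated otherwise.

\paragraph{Step 2: change of measure.}
Let $\Q$ be the law of the chain in which, given the earlier layers, the $n$
vectors of layer $\ell$ are drawn independently from the $A^\ell$-tilt of
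$\mathcal N(0,\hK^{\ell-1})$. Put
\[
\Psi_\ell(K)=J_\ell(K)-\ip{A^\ell}K+\Lambda_{\ell+1}(K,A^{\ell+1}),\qquad
r_\ell=n\bigl(\Psi_\ell(\hK^\ell)-\Psi_\ell(K^\ell)\bigr),\qquad
r=\sum_{\ell=1}^{L+1}r_\ell .
\]
The density of $\Q$ with respect to the prior is
$\exp\bigl(n\sum_\ell[\ip{A^\ell}{\hK^\ell}-\Lambda_\ell(\hK^{\ell-1},A^\ell)]\bigr)$.
Therefore
\begin{equation}
Z_n(\xi,s)=e^{n\Phi}\,\E_\Q e^r,\qquad
\Phi=\Lambda_1(K^0,A^1)+\sum_{\ell=1}^{L+1}\Psi_\ell(K^\ell).
\label{eq:change}
\end{equation}
By~\eqref{eq:saddle}, $\nabla\Psi_\ell(K^\ell)=0$. Define
\[
\Delta^\ell=\sqrt n(\hK^\ell-K^\ell),\qquad
\zeta^\ell=\sqrt n\bigl(\hK^\ell-\cM_\ell(\hK^{\ell-1},A^\ell)\bigr).
\]
Under $\Q$, conditionally on the earlier layers, $\zeta^\ell$ is a normalized
sum of i.i.d.\ centred vectors. We also use the self-adjoint operators
\begin{equation}
G_{L+1}=-\nabla^2R_s(K^{L+1}),\qquad
G_\ell=-\beta_\ell P_\ell+\Theta_{\ell+1}
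+T_{\ell+1}^*G_{\ell+1}(I-\Sigma_{\ell+1}G_{\ell+1})^{-1}T_{\ell+1}.
\label{eq:riccati}
\end{equation}

\paragraph{Step 3: choice of constants.}
We choose $\beta_\ell$ and $\tau_\ell$ in the order $\ell=L,\ldots,1$. No choice
will depend on the projections, which are supplied afterwards by
Lemma~\ref{lem:blocks}. The aim is to obtain, for $0\le\ell\le L$,
\begin{gather}
\E_\Q\Bigl[\exp\Bigl(p\sum_{j>\ell}r_j\Bigr)\Bigm|\hK^\ell\Bigr]
\le C\exp\bigl(pD_\ell\|\Delta^\ell\|^2\bigr),
\label{eq:ind1}\\
\Sigma_{\ell+1}^{1/2}G_{\ell+1}\Sigma_{\ell+1}^{1/2}\preceq\tfrac12I,\qquad
\|G_{\ell+1}\|_*\le C .
\label{eq:ind2}
\end{gather}
Both hold for $\ell=L$, with $D_L=0$, because convexity of $R_s$ gives
$r_{L+1}\le0$ and $G_{L+1}\preceq0$.

Statement~\eqref{eq:ind2} also bounds the inverse in~\eqref{eq:riccati}.
Dropping indices,
\[
(I-\Sigma G)^{-1}=I+\Sigma'G,\qquad
\Sigma'=\Sigma^{1/2}(I-\Sigma^{1/2}G\Sigma^{1/2})^{-1}\Sigma^{1/2}.
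\]
Since $0\preceq\Sigma'\preceq2\Sigma$, the kernel of $\Sigma'$ is bounded, and so
$\|(I-\Sigma G)^{-1}\|_*\le C$.

Assume \eqref{eq:ind1} and~\eqref{eq:ind2} at some $\ell\ge1$. Choose the
constant $\beta_\ell\ge1$ to exceed the bounds on
$2D_\ell+\sup\|\Theta_{\ell+1}\|_*$ and on $\|G_\ell+\beta_\ell P_\ell\|_*$. Here
the supremum is over the domain of Lemma~\ref{lem:smooth} with $B'=B_{\ell+1}$.
Both bounds involve only later layers. This fixes $B_\ell$. Choose
$\tau_\ell\le1/(2\beta_\ell)$ small enough for Lemma~\ref{lem:exp} with
$D=p\beta_\ell$. This fixes $\delta_\ell$.

We now have $\|G_\ell\|_*\le2\beta_\ell$ and
$G_\ell\preceq\beta_\ell P_\ell^\perp$. With Lemma~\ref{lem:blocks}, this gives
\eqref{eq:ind2} at $\ell-1$. Next, Taylor's theorem and the Lipschitz bound on
$\cM_\ell$ give
\[
r_\ell+D_\ell\|\Delta^\ell\|^2
\le\tfrac{\beta_\ell}2\|P_\ell^\perp\Delta^\ell\|^2
\le\beta_\ell\|P_\ell^\perp\zeta^\ell\|^2+C\beta_\ell\|\Delta^{\ell-1}\|^2 .
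\]
Condition on $\hK^{\ell-1}$. If $\|\hK^{\ell-1}-K^{\ell-1}\|\le\delta_\ell$, then
Lemmas~\ref{lem:exp} and~\ref{lem:blocks} bound the conditional mean of
$\exp(p\beta_\ell\|P_\ell^\perp\zeta^\ell\|^2)$ by a constant. Otherwise,
\[
\|\zeta^\ell\|^2\le4\kappa^2n\le4\kappa^2\delta_\ell^{-2}\|\Delta^{\ell-1}\|^2 .
\]
In both cases we obtain~\eqref{eq:ind1} at $\ell-1$, with
$D_{\ell-1}=\beta_\ell(C+4\kappa^2\delta_\ell^{-2})$. Since $\Delta^0=0$, the
induction ends with
\begin{equation}
\E_\Q e^{pr}\le C .
\label{eq:ui}
\end{equation}

\paragraph{Step 4: Gaussian approximation.}
Write $O_*(t)$ for a random variable whose $L^q(\Q)$ norm is at most $C_qt$ for
every $q<\infty$. Each entry of $\zeta^\ell$ is conditionally sub-Gaussian, so it
is $O_*(1)$. Lemma~\ref{lem:smooth}, Minkowski's inequality and induction show
that each entry of $\Delta^\ell$ is $O_*(1)$. Now apply Taylor's theorem,
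bounding remainders by $\ell^1$-smoothness and H\"older's inequality. For
$r_{L+1}$ use the bound on $\Gamma'''$. Entrywise,
\begin{gather*}
\Delta^\ell=T_\ell\Delta^{\ell-1}+\zeta^\ell+O_*(n^{-1/2}),\qquad
\widehat\Sigma_\ell(e,e')=\Sigma_\ell(e,e')+O_*(n^{-1/2}),\\
r_\ell=\tfrac12\ip{\Delta^\ell}{\nabla^2\Psi_\ell(K^\ell)\Delta^\ell}+O_*(n^{-1/2}),
\end{gather*}
where $\widehat\Sigma_\ell=\Sigma_\ell(\hK^{\ell-1},A^\ell)$. Hence
$r=q(\zeta)+O_*(n^{-1/2})$. Here $q(\zeta)=\frac12\ip\zeta{H\zeta}$ is the
quadratic form obtained by dropping all error terms, and the blocks of $H$ have
bounded norm $\|\cdot\|_*$.

Let $\gamma^\ell\sim\mathcal N(0,\Sigma_\ell)$ be independent of each other and
of the chain. We claim that, for $\chi\in C^3(\R)$,
\begin{equation}
|\E_\Q\chi(r)-\E\chi(q(\gamma))|\le C\|\chi\|_{C^3}\,n^{-1/2}.
\label{eq:lindeberg}
\end{equation}
We may replace $r$ by $q(\zeta)$. Then apply Lindeberg's method to the layers in
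the order $L+1,\ldots,1$, conditionally on the earlier layers. One step replaces
a summand $Y/\sqrt n$ of $\zeta^\ell$ by an independent
$\mathcal N(0,\Sigma_\ell/n)$ vector. Expand $\chi\circ q$ around the point with
this summand removed, and let $u$ be the gradient of $q$ in block $\ell$ at that
point. Then $\|u\|=O_*(1)$. The first-order terms have mean zero, and the
third-order remainders have mean $O(\|\chi\|_{C^3}n^{-3/2})$. The means of the
second-order terms differ by
\[
\frac1{2n}\E\Bigl[\chi'\,\tr\bigl(H_{\ell\ell}(\widehat\Sigma_\ell-\Sigma_\ell)\bigr)
+\chi''\,\ip u{(\widehat\Sigma_\ell-\Sigma_\ell)u}\Bigr].
\]
By Minkowski's inequality and the remark after~\eqref{eq:trace}, this trace and
the Hilbert--Schmidt norm of $\widehat\Sigma_\ell-\Sigma_\ell$ are both
$O_*(n^{-1/2})$. Summing over the $n(L+1)$ steps proves~\eqref{eq:lindeberg}.

In particular, $r$ converges in distribution to $q(\gamma)$, so
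$\E e^{pq(\gamma)}\le C$ by~\eqref{eq:ui}. Put $t=(\log n)/(2p)$. Choose $\chi$
with $0\le\chi(u)\le e^u$, with $\chi(u)=e^u$ for $u\le t$, and with
$\|\chi\|_{C^3}\le Ce^t$. Replacing the exponential by $\chi$ costs at most
$Ce^{-(p-1)t}$ on each side. Hence
$\E_\Q e^r=\E e^{q(\gamma)}+O(n^{-1/2+\varepsilon})$. We integrate out
$\gamma^{L+1},\ldots,\gamma^1$ in turn, using~\eqref{eq:riccati} and
\[
\E e^{\frac12\ip{u+\gamma}{G(u+\gamma)}}
=\det(I-\Sigma G)^{-1/2}\,e^{\frac12\ip u{G(I-\Sigma G)^{-1}u}},
\qquad\gamma\sim\mathcal N(0,\Sigma).
\]
This gives
$\E e^{q(\gamma)}=a:=\prod_{\ell=1}^{L+1}\det(I-\Sigma_\ell G_\ell)^{-1/2}$. By
Jensen's inequality and~\eqref{eq:ui}, $\E_\Q e^r$ lies between two positive
constants, and therefore so does $a$. Thus
\begin{equation}
\log Z_n(\xi,s)=n\Phi+\log a+O(n^{-1/2+\varepsilon}).
\label{eq:pinned}
\end{equation}

\paragraph{Step 5: uniqueness and smoothness.}
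The probability measure with density proportional to
$\exp(n\sum_\ell J_\ell(\hK^\ell))$ with respect to the prior does not depend on
the chosen solution. Its density $e^r/\E_\Q e^r$ with respect to $\Q$ is bounded
in $L^2(\Q)$. Under it, therefore, $\hK^\ell\to K^\ell$ in probability. This
identifies each $K^\ell$, and hence each $A^\ell$. So~\eqref{eq:saddle} has
exactly one solution, which is continuous in $(\xi,s)$ by compactness.

Linearizing~\eqref{eq:saddle}, with forcing terms $u^\ell$ and $v^\ell$, gives
\[
\dot K^\ell=T_\ell\dot K^{\ell-1}+\Sigma_\ell\dot A^\ell+u^\ell,\qquad
\dot A^\ell=\nabla^2\Psi_\ell(K^\ell)\dot K^\ell+T_{\ell+1}^*\dot A^{\ell+1}+v^\ell,
\qquad\dot K^0=0 .
\]
Eliminating from $\ell=L+1$ downward yields
\[
\dot A^\ell=G_\ell\dot K^\ell+w^\ell,\qquad
\dot K^\ell=(I-\Sigma_\ell G_\ell)^{-1}
\bigl(T_\ell\dot K^{\ell-1}+\Sigma_\ell w^\ell+u^\ell\bigr),
\]
where $\|w^\ell\|_\infty\le C\|(u,v)\|_\infty$. So the linearization has an
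inverse that is bounded in the supremum norm.

By Whitney's extension theorem, $\Lambda_\ell$ extends smoothly across the
boundary of the positive semidefinite cone. The implicit function theorem then
shows that the continuous solution is smooth in $(\xi,s)$. Differentiate
\eqref{eq:saddle} repeatedly. Each derivative of the solution solves the
linearized system, with a forcing term bounded through Lemma~\ref{lem:smooth}
by lower derivatives. Hence every derivative of $(K,A)$ is bounded in the
supremum norm, and every derivative of $\Phi$ is bounded.

Likewise, all derivatives of $T_\ell$, $\Theta_\ell$, $G_\ell$ and
$(I-\Sigma_\ell G_\ell)^{-1}$ are bounded in $\|\cdot\|_*$, and all derivatives
of $\Sigma_\ell$ have bounded kernels. Each derivative of $\log a$ is a finite sum
of traces of products of these operators. Every such product contains
$\Sigma_\ell$ or one of its derivatives, so~\eqref{eq:trace} bounds it.

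\paragraph{Step 6: removing the pins.}
Let $k_\ell$ be the rank of $P_\ell$ and $k=\sum_\ell k_\ell$. The cell weights
are bounded below, so $k\le C$. Draw a network from $\Pi_{n,s}$, and then draw
$\xi^\ell\sim\mathcal N(P_\ell\hK^\ell,(n\beta_\ell)^{-1}I)$ in the range of
$P_\ell$. The density of $\xi$ is
\begin{equation}
\prod_{\ell\le L}\Bigl(\frac{n\beta_\ell}{2\pi}\Bigr)^{k_\ell/2}\,
\frac{Z_n(\xi,s)}{Z_n(s)} .
\label{eq:density}
\end{equation}
Since $\|P_\ell\hK^\ell\|_\infty\le\kappa$, the cube $\|\xi\|_\infty\le2\kappa$
has log-probability $O(e^{-cn})$. Integrate~\eqref{eq:density} over this cube
and insert~\eqref{eq:pinned}. Finally, map the cube affinely onto $[0,1]^k$, and
absorb the Jacobian and the factors $(\beta_\ell/2\pi)^{k_\ell/2}$ into $a$.
This gives~\eqref{eq:reduction}.
\end{proof}

\subsection{Formal statement and proof of Theorem~\ref{thm:evidence}:
prior-precision transfer}

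\begin{formaltheorem}[Formal statement of Theorem~\ref{thm:evidence}]
There is a convex function $\psi$ on $[-2,2]$, bounded by a constant, with
$|n^{-1}\log Z_n(s)-\psi(s)|\le C\log n/n$ for all $n\ge2$ and $|s|\le2$. Let
$\mathcal E_n(\lambda)=n^{-1}\log Z_n(0)$ at precision $\lambda$. If
$\lambda_m^\star$ maximizes $\mathcal E_m$ over a set
$\mathcal G\subset[1/B,\infty)$, then for $n\ge m\ge2$,
\[
\sup_{\lambda\in\mathcal G}\mathcal E_n(\lambda)-\mathcal E_n(\lambda_m^\star)
\le C\log m/m .
\]
\end{formaltheorem}

\begin{proof}
Put $\psi(s)=\max_\xi\Phi(\xi,s)$. Since $\Phi$ is Lipschitz, the integral in
\eqref{eq:reduction} lies between $cn^{-k}e^{n\psi(s)}$ and $Ce^{n\psi(s)}$. This
gives the rate. It also shows that $\psi$ is a limit of convex functions and
does not depend on $\varepsilon$. The constants are uniform in $\lambda\ge1/B$,
and the loss from using $\lambda_m^\star$ is at most
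$2\sup_\lambda|\mathcal E_n-\mathcal E_m|$.
\end{proof}

\subsection{Formal statement and proof of Theorem~\ref{thm:main}:
variance transfer}

We use the following published results.

\begin{fact}[Uniform finiteness]
Let $Y_{w,s}$, with $(w,s)\in\R^q\times\R$, be a semialgebraic family of bounded
subsets of a Euclidean space. Then $(w,s)\mapsto\operatorname{vol}(Y_{w,s})$ is
definable in $\R_{\mathrm{an,exp}}$ \citep{comte2000}, and this structure is
o-minimal \citep{dries1994}. For any definable function $u(w,s)$, in particular
any semialgebraic one, there is an integer $C$ with the following property
\citep[Chapters~3 and~7]{dries1998}. For every $w$, the line splits into at most
$C$ points and open intervals. On each interval $u(w,\cdot)$ is $C^3$, and it and
its first three derivatives are weakly monotone and of constant sign.
\end{fact}

\begin{formaltheorem}[Formal statement of Theorem~\ref{thm:main}]
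For all $\delta>0$ and $\varepsilon$ there is a set $E\subset[-1,1]$, of measure
at most $\delta$, such that the following holds for each
$s\in[-1,1]\setminus E$. The function $\psi$ is differentiable at $s$, and there
is $V(s)\in[0,C]$, written $\psi''(s)$ in the main text, with
\begin{equation}
\bigl|\psi(s+u)-\psi(s)-\psi'(s)u-\tfrac12V(s)u^2\bigr|\le C|u|^{3-2\varepsilon},
\qquad|u|\le1 .
\label{eq:taylor}
\end{equation}
For all $n\ge1$,
\begin{gather}
\sup_{|h|\le1}\Bigl|\log\E_{n,s}e^{h\sqrt n(F-\psi'(s))}-\tfrac12V(s)h^2\Bigr|
\le Cn^{-1/2+\varepsilon},
\label{eq:clt}\\
|\E_{n,s}F-\psi'(s)|\le Cn^{-1+\varepsilon},\qquad
|n\Var_{n,s}F-V(s)|\le Cn^{-1/2+\varepsilon}.
\label{eq:moments}
\end{gather}
In particular, $\sqrt n(F-\psi'(s))$ converges in distribution to
$\mathcal N(0,V(s))$.
\end{formaltheorem}

\begin{proof}
Put $\eta=\varepsilon/9$. Let $M\ge M_0$ be a power of two, where $M_0$ is a
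large constant, and let $n\in[M,2M]$. We exclude a set of measure
$O(M^{-\eta})$ for each $M$. For large $M_0$, the union $E$ of these sets has
measure at most $\delta$.

\paragraph{Step 1: polynomial approximation.}
Divide $[0,1]^k\times[-2,2]$ into a grid of $J\le CM^\eta$ boxes with side of
order $M^{-\eta/(k+1)}$. On box $j$, replace $\Phi$ and $a$ by their Taylor
polynomials $\Phi_j$ and $a_j$ of degree $\lceil2(k+1)/\eta\rceil$. The errors
are $O(M^{-2})$, the $\Phi_j$ are uniformly Lipschitz on their boxes, and
$c\le a_j\le C$ there.

Let $\psi_j(s)$ be the maximum of $\Phi_j(\cdot,s)$ over the closed $\xi$-range
of box $j$. Let $\widetilde\psi(s)$ be the largest $\psi_j(s)$ among the boxes
whose $s$-range contains $s$. Then $|\widetilde\psi-\psi|\le CM^{-2}$. The
functions $\psi_j$ and $\psi_j-\psi_{j'}$ belong to semialgebraic families that
depend only on $k$ and the degree, with the coefficients and box corners as
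parameters. By the Fact, there are at most $CJ^2$ breakpoints in $[-2,2]$ such
that, between consecutive ones, $\widetilde\psi$ equals a single $\psi_j$ whose
first three derivatives are monotone and of constant sign.

\paragraph{Step 2: the exponent is locally quadratic.}
Suppose $|u|\le C'$ on an interval where $u'$ is monotone and of constant sign.
Then $|u'|\le2C'/\rho$ at distance at least $\rho$ from the endpoints. Applying
this three times gives $|\widetilde\psi'''|\le C\rho^{-3}$ at distance at least
$3\rho$ from the breakpoints. Take $\rho=M^{-3\eta}\ge M^{-1/2}$, and exclude all
$s$ within $4\rho$ of a breakpoint. This set has measure $O(M^{-\eta})$. For
every other $s\in[-1,1]$ there is a quadratic polynomial $q_M$ with
\[
|\psi(s+u)-q_M(u)|\le CM^{\varepsilon-3/2},\qquad|u|\le M^{-1/2}.
\]
Fix $s\notin E$. Comparing $q_M$ with $q_{2M}$ on the smaller window shows that
their coefficients of $u^i$ differ by $O(M^{\varepsilon-(3-i)/2})$ for $i=0,1,2$.
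These bounds sum geometrically over $M$. So the $q_M$ converge to a quadratic
with bounded coefficients, which satisfies the last display for every $M$. This
proves~\eqref{eq:taylor}, and $V(s)\ge0$ by convexity.

\paragraph{Step 3: the prefactor has small variation.}
For $s$ in the $s$-range of box $j$, integrate over its $\xi$-range to define
\[
\cV_j(s,t)=\int a_j(\xi,s)\,
\mathbf 1\{\Phi_j(\xi,s)\ge\widetilde\psi(s)-t\}\,d\xi .
\]
Put $\cV_j=0$ for other $s$, and let $\cV=\sum_j\cV_j$. The function $\cV$ is
bounded and nondecreasing in $t$. Since $\Phi_j$ is Lipschitz, $\cV(s,t)\ge ct^k$
for $t\le1/M$. The layer-cake formula gives
\[
\int ae^{n\Phi}\,d\xi
=\bigl(1+O(1/M)\bigr)\,e^{n\psi(s)}\int_0^\infty ne^{-nt}\,\cV(s,t)\,dt .
\]
The last integral is at least $e^{-nt}\cV(s,t)$ for every $t$, and so at least
$cM^{-k}$. We may therefore restrict it to $t\in[t_0,t_1]$, with $t_0=M^{-2}$ and
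$t_1=(k+1)(\log M)/M$, at a relative cost $O(1/M)$. Call the logarithm of the
restricted integral $e_n(s)$. By~\eqref{eq:reduction},
\begin{equation}
\log Z_n(s)=\tfrac k2\log n+n\psi(s)+e_n(s)+O(n^{-1/2+\varepsilon}).
\label{eq:expansion}
\end{equation}

The probability density on $[t_0,t_1]$ proportional to $e^{-nt}\cV(s,t)$ is at
most $CM$. Jensen's inequality, applied with this density at $s$ and then at
$s'$, gives
\begin{equation}
|e_n(s)-e_n(s')|\le CM\int_{t_0}^{t_1}
\bigl|\log\cV(s,t)-\log\cV(s',t)\bigr|\,dt .
\label{eq:jensen}
\end{equation}
The right side is the same for all $n\in[M,2M]$.

Fix $t\in[t_0,t_1]$. Between consecutive breakpoints, where
$\widetilde\psi=\psi_{j'}$, and within the $s$-range of box $j$, the number
$\cV_j(s,t)$ is the volume of
\[
\bigl\{(\xi,u):\xi\text{ in the $\xi$-range of box }j,\quad
0\le u\le a_j(\xi,s),\quad\Phi_j(\xi,s)\ge\psi_{j'}(s)-t\bigr\}.
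\]
These sets belong to a semialgebraic family that depends only on $k$ and the
degree. By the Fact, $\cV_j(\cdot,t)$ consists of at most $CJ^2$ monotone pieces.
With $v_0=cM^{-2k}$, the function $\log(\cV_j(\cdot,t)+v_0)$ therefore has total
variation $O(J^2\log M)$. On the convex set of nonnegative vectors $(u_j)$ with
sum at least $v_0$, we have $\partial_j\log\sum_iu_i\le2/(u_j+v_0)$. Integrating
along a segment gives
\[
\Bigl|\log\frac{\cV(s,t)}{\cV(s',t)}\Bigr|
\le2\sum_j\Bigl|\log\frac{\cV_j(s,t)+v_0}{\cV_j(s',t)+v_0}\Bigr| .
\]
Hence $\log\cV(\cdot,t)$ has total variation $O(J^3\log M)$.

Let $\Omega_M(s)$ be $M$ times the integral, over $t\in[t_0,t_1]$, of the
oscillation of $\log\cV(\cdot,t)$ on $[s-M^{-1/2},s+M^{-1/2}]$. The integral over
$s$ of such an oscillation is at most $2M^{-1/2}$ times the total variation. Thus
\[
\int_{-1}^1\Omega_M(s)\,ds\le CM^{3\eta-1/2}\log^2M .
\]
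Exclude all $s$ with $\Omega_M(s)>M^{5\eta-1/2}$. By Markov's inequality this set
has measure $O(M^{-\eta})$.

\paragraph{Step 4: conclusion.}
Let $s\notin E$ and $|h|\le1$. By~\eqref{eq:jensen},
$|e_n(s+h/\sqrt n)-e_n(s)|\le Cn^{-1/2+\varepsilon}$. Substituting
\eqref{eq:expansion} and~\eqref{eq:taylor} into~\eqref{eq:mgf} proves
\eqref{eq:clt} for $n\ge M_0$. For smaller $n$ its left side is bounded by a
constant, again by~\eqref{eq:reduction}.

Put $Y=\sqrt n(F-\psi'(s))$ and $u(h)=\E_{n,s}e^{hY}-e^{V(s)h^2/2}$. Then
$|u|\le Cn^{-1/2+\varepsilon}$ on $[-1,1]$. Since $\E_{n,s}e^{|Y|}\le C$, every
derivative of $u$ is bounded on $[-\frac12,\frac12]$. The Landau--Kolmogorov
interpolation inequality gives
\[
|u'(0)|+|u''(0)|\le C_r\bigl(n^{-1/2+\varepsilon}\bigr)^{1-2/r}
\qquad\text{for every }r\ge3 .
\]
Here $u'(0)=\E_{n,s}Y$ and $u''(0)=\E_{n,s}Y^2-V(s)$. Running the whole proof
with $\varepsilon/2$ and taking $r$ large yields~\eqref{eq:moments}.
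\end{proof}

\begin{corollary}[Almost every label vector]
\label{cor:labels}
Fix the inputs, the weights $\mu_i,\alpha_i>0$ and the precision $\lambda$. For
Lebesgue-almost every $y\in\R^N$, the matrix $n\Cov_{n,0}(f)$ converges to a limit
$C_\infty$, and $\sqrt n(f-\E_{n,0}f)$ converges in distribution to
$\mathcal N(0,C_\infty)$.
\end{corollary}

\begin{proof}
Fix a nonzero $g$ with rational entries. Consider the Borel set of $y$ for which
$\sqrt n(F-\E_{n,0}F)$ fails to converge to a Gaussian, both in distribution and
in variance. Tilting moves $y$ along the direction $(g_i/\alpha_i)_i$. By
Theorem~\ref{thm:main}, with $\delta\to0$ and $B\to\infty$, the set meets every
line in this direction in a null set. It is therefore null. Take the union over
rational $g$. Outside it, polarization gives convergence of the covariance
matrices, and hence tightness. The characteristic functions converge on a dense
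set, which identifies the limit.
\end{proof}

\begin{corollary}[A proxy with less data]
\label{cor:subsample}
Write $\mu=(1-\pi)\mu'+\pi\mu''$ for probability vectors $\mu',\mu''$ and
$\pi\in[0,1]$; the second part may carry test inputs. Replace $\mu'$ by the
empirical weights of $N'\ge2$ independent draws from it, and mark the resulting
quantities with a bar. With probability at least $1-\delta$ over the draws, for
all $s\in[-1,1]$ outside a set of measure at most $\delta$ and all $n\ge m$,
\[
\bigl|\,n\Var_{n,s}F-m\,\overline{\Var}_{m,s}\bar F\,\bigr|
\le C\min(m,N')^{-1/10}.
\]
\end{corollary}

\begin{proof}
Both problems satisfy Assumption~\ref{ass:main}. We compare them at the auxiliary
width $n_0=\lceil N'^{1/3}\rceil$, where both evidences are at least $e^{-Cn_0}$.
We have $\|f\|_\infty\le C|\gamma|/\sqrt{n_0}$, where
$\gamma=\sqrt\lambda\,(w,b^{L+1})$ is standard Gaussian. By convexity, $-R_s$ and
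$-\bar R_s$ are at most $C(1+\|f\|_\infty)$. So, for a large constant $C_1$, the
event $|\gamma|>C_1\sqrt{n_0}$ contributes at most a quarter of either evidence.

Off this event, $R_s$ and $\bar R_s$ are bounded. For each network, their
difference is affine in $s$ and is an average of $N'$ independent, bounded,
centred terms. Apply Hoeffding's inequality at $s=\pm2$, then Fubini's theorem
and Markov's inequality. With probability at least $1-\delta$, the networks with
$|\gamma|\le C_1\sqrt{n_0}$ and $\sup_{|s|\le2}|R_s-\bar R_s|>t$ have prior mass
at most $4\delta^{-1}e^{-cN't^2}$. For $t=C_2\sqrt{n_0/N'}$ with $C_2$ large,
they too contribute at most a quarter of either evidence. Theorem~\ref{thm:evidence}
now gives
\[
\sup_{|s|\le2}|\psi-\bar\psi|\le t+C\log n_0/n_0\le CN'^{-1/3}\log N'.
\]
Apply Theorem~\ref{thm:main} to both problems, with $\delta/2$ and
$\varepsilon=1/20$. Taking second differences in~\eqref{eq:taylor} at
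$u=N'^{-1/9}$ gives $|V(s)-\bar V(s)|\le CN'^{-1/10}$. Conclude
with~\eqref{eq:moments}.
\end{proof}

\subsection{Formal statement and proof of Theorem~\ref{thm:certificate}:
transfer without a tilt}

\begin{formaltheorem}[Formal statement of Theorem~\ref{thm:certificate}]
For all $v>0$ and $\varepsilon$ there is a constant $m_0$ with the following
property. If, at some width $m\ge m_0$,
\begin{equation}
\E_{m,0}\exp\Bigl(\frac mv\sum_{\ell=1}^L
\bigl\|\hK^\ell-\E_{m,0}\hK^\ell\bigr\|^2\Bigr)\le2,
\label{eq:certificate}
\end{equation}
then \eqref{eq:clt} and~\eqref{eq:moments} hold at $s=0$ for all $n\ge1$.
\end{formaltheorem}

\begin{proof}
Draw $\xi$ as in Step~6 of the proof of Theorem~\ref{thm:reduction}, at width $m$
and $s=0$. Its mean $\xi_0$ lies in the middle half of the cube.
By~\eqref{eq:certificate}, $\E e^{cm|\xi-\xi_0|^2}\le C$. On the cube, by
\eqref{eq:pinned} and~\eqref{eq:density}, the density of $\xi$ is at least a
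constant times $e^{m(\Phi(\xi,0)-\psi(0))}$. Since $\Phi$ is Lipschitz, it
follows that
\[
\Phi(\xi,0)+c|\xi-\xi_0|^2\le\psi(0)+C\log m/m
\]
throughout the cube. A maximizer $\xi_*$ of $\Phi(\cdot,0)$ therefore satisfies
$|\xi_*-\xi_0|^2\le C\log m/m$. For large $m_0$ it stays a constant distance from
the boundary, and
\begin{equation}
\Phi(\xi,0)\le\psi(0)-\tfrac c2|\xi-\xi_*|^2+C\log m/m .
\label{eq:growth}
\end{equation}
Compare this with Taylor's formula at distance $m^{-1/3}$ from $\xi_*$. For
large $m_0$ we obtain $\Phi_{\xi\xi}(\xi_*,0)\preceq-\frac c2I$. The third
derivatives are bounded, so $\Phi(\cdot,0)$ is strongly concave on a ball of
constant radius around $\xi_*$. Outside that ball, the last term
of~\eqref{eq:growth} can be absorbed. Hence
$\Phi(\xi,0)\le\psi(0)-c'|\xi-\xi_*|^2$ on the whole cube.

Now set $s=h/\sqrt n$ with $|h|\le1$, and substitute $\xi=\xi_*+u/\sqrt n$
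in~\eqref{eq:reduction}. The quantity
$n\Phi(\xi,s)-n\psi(0)-\sqrt n\,h\,\Phi_s(\xi_*,0)$ is at most
$-c'|u|^2+C(1+|u|)$. It also equals half the Hessian form of $\Phi$ at
$(\xi_*,0)$, evaluated on $(u,h)$, up to $O((1+|u|^3)/\sqrt n)$. Gaussian
integration over $u$ and~\eqref{eq:mgf} give~\eqref{eq:clt}, with
\[
\psi'(0)=\Phi_s,\qquad
V(0)=\Phi_{ss}-\Phi_{s\xi}\Phi_{\xi\xi}^{-1}\Phi_{\xi s}
\qquad\text{evaluated at }(\xi_*,0).
\]
By the implicit function theorem, these are the first two derivatives of $\psi$
at $0$. Step~4 of the proof of Theorem~\ref{thm:main} then
gives~\eqref{eq:moments}.
\end{proof}

\subsection{Why an exceptional set is necessary}

\begin{proposition}
\label{prop:exception}
There are a Gaussian regression problem with $L=2$ and $N=1$, satisfying
Assumption~\ref{ass:main}, and a bounded sequence of labels $y_n$, such that
$\Var_{n,0}f\ge c>0$ at label $y_n$ for all large $n$.
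\end{proposition}

At a fixed width $m$, the quantity $m\Var_{m,0}f$ is bounded over bounded labels.
So no proxy width works for all labels and all targets.

\begin{proof}
Choose $\eta\le1/128$ so small that $\vartheta=2\log(8/\eta)$ satisfies
$1/(18\vartheta)>64\eta$. Then take $T$ large and put $Q=T^6$. Let $\varphi$ be
smooth and nondecreasing, equal to $0$ on $(-\infty,T]$ and to $T^3$ on
$[T+1,\infty)$. Take $x_1=0$, $\lambda=1$ and $\alpha=1/(1+Q)$. Write
$\hK^\ell=1+Qp_\ell$ with $p_\ell\in[0,1]$. Put $c_1=T^{-2}/(9\vartheta)$ and
$c_2=2T^{-2}$, so that $c_1>64\eta c_2$. We claim that, for large $n$,
\[
\mathbb P_n(p_2\ge1/8)\ge e^{-nc_2},\qquad
\mathbb P_n(p_2\ge\eta/2)\le e^{-nc_1}.
\]

For the first bound, force $\lceil nT^{-4}\rceil$ given first-layer
preactivations above $T+1$. Each does so with probability at least $e^{-T^2}$.
Then $\hK^1\ge T^2$, so each second-layer preactivation exceeds $T+1$ with
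probability at least $0.15$, and the law of large numbers applies.

For the second bound, $\hK^1>T^2/\vartheta$ requires a fraction at least
$T^{-4}/(2\vartheta)$ of the first-layer preactivations to exceed $T$. By
Chernoff's bound this has probability at most $e^{-nT^{-2}/(8\vartheta)}$. If
$\hK^1\le T^2/\vartheta$, each second-layer preactivation exceeds $T$ with
probability at most $\eta/8$. In that case $p_2\ge\eta/2$ has probability at most
$e^{-n\eta/6}$. This proves the claim.

Let $U=\hK^2/(1+\alpha\hK^2)$, where $\hK^2$ is the second-layer kernel, and let
$U_0$ be its value at $p_2=0$. Then $Qp_2/4\le U-U_0\le Qp_2$. Given the hidden
layers, the posterior of $f$ is $\mathcal N(\alpha yU,U/n)$. Up to a factor
between $2^{-1/2}$ and $1$, the posterior reweights the hidden layers by
$e^{nt(U-U_0)/Q}$, where $t=Q\alpha^2y^2/2$. The normalizing constant is at least
$2^{-1/2}\max(1,e^{n(t/32-c_2)})$. Three posterior masses are therefore
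exponentially small:
\begin{itemize}[leftmargin=1.4em,itemsep=0pt]
\item that of $\eta/2\le p_2\le\eta$, uniformly over $t\in[c_1/2,64c_2]$;
\item that of $p_2\ge\eta/2$, at $t=c_1/2$;
\item that of $p_2\le\eta$, at $t=64c_2$.
\end{itemize}
By continuity, some $t_n\in[c_1/2,64c_2]$ gives mass exactly $1/2$ to $p_2>\eta$,
and hence mass $1/2-o(1)$ to $p_2<\eta/2$. The corresponding labels $y_n>0$ are
bounded above and away from zero. The conditional means of $f$ on these two
events differ by at least $\alpha y_nQ\eta/8$, which bounds the variance below.
\end{proof}

\end{document}
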